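\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{{\bf d}}
\DeclareMathOperator{\diver}{div}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Games with control on the acceleration and Coulomb repulsion:\\
from Nash equilibria to the Vlasov--Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ players in $\R^3$ who control their acceleration on a finite time interval and repel each other through the Coulomb potential, with neither cutoff nor noise. For any discount rate, if the initial empirical measures converge to a bounded and compactly supported density $m_0$, we prove that all the limit points of open-loop Nash equilibria are equilibria of the mean field game, and that the distribution of positions converges.

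We then give the acceleration a weight $\eps^2$ and discount at the rate $1/\eps$. If $m_0$ is also $C^1$ and $\eps$ is small, the mean field equilibrium is unique and lies within $O(\eps)$ of the solution of the Vlasov--Poisson equation. Our main result is a Dobrushin estimate in this regime: every Nash equilibrium which starts at a Wasserstein distance $\delta\le\eps^{32}$ from $m_0$ stays within $C\delta$ of the mean field equilibrium, with $C$ independent of $n$ and $\eps$. No independence, minimal distance or energy bound is required of the initial states. This yields the Vlasov--Poisson equation in a joint limit $n\to\infty$, $\eps\to0$. We also show that uniform convergence in time can fail if $n\eps\to0$.
\end{abstract}

\section{Introduction}
Mean field games (MFGs) were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} as a limit model for Nash equilibria with many players. Deterministic MFGs whose agents choose their acceleration were solved for regularizing couplings by Achdou, Mannucci, Marchi and Tchou \cite{AMMT} and by Cannarsa and Mendico \cite{CM}; see \cite{GM} for local couplings. In these models the agents have inertia, which raises two questions. Does the MFG describe the games with finitely many players when these pay an unbounded price for coming close to each other? And how is it related to the kinetic equations of mechanics, where the acceleration is imposed by a force? We address both questions for the Coulomb repulsion in dimension three.

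Let $K(x)=1/(4\pi|x|)$. Given its initial position and velocity, the player $i\in\{1,\dots,n\}$ chooses a path $\xi_i:[0,T]\to\R^3$ in order to minimize
\begin{equation}\label{cost}
\int_0^Te^{-\lambda s}\Big(\frac{\eps^2}2|\xi_i''(s)|^2+\frac1n\sum_{j\ne i}K(\xi_i(s)-\xi_j(s))\Big)ds ,
\end{equation}
where $\eps>0$ and $\lambda\ge0$. {\it Formally}, the limit $n\to\infty$ leads to the system
\begin{equation}\label{MFG}
\left\{\begin{array}{rl}
(i)&-\partial_tu+\lambda u-v\cdot D_xu+\frac1{2\eps^2}|D_vu|^2=K*\int m\,dv,\\[2pt]
(ii)&\partial_tm+v\cdot D_xm-\eps^{-2}\diver_v(m\,D_vu)=0,\\[2pt]
(iii)&m(0)=m_0,\qquad u(T)=0,
\end{array}\right.
\end{equation}
in $(0,T)\times\R^6$, which we shall understand in the Lagrangian sense. If $\lambda=1/\eps$, the further limit $\eps\to0$ leads to the Vlasov--Poisson equation
\begin{equation}\label{VP}
\partial_tf+v\cdot D_xf+E^0\cdot D_vf=0,\qquad E^0=-DK*\rho^0,\qquad \rho^0=\int f\,dv,\qquad f(0)=m_0 .
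\end{equation}
Three features of this model should be kept in mind:
\begin{enumerate}
\item The running cost is neither bounded nor semi-concave, so the estimates of \cite{AMMT} are not available. It is not convex either, however small $\eps$ is: a player must decide on which side to pass each opponent. We make no selection among the Nash equilibria.
\item The distribution of velocities is not monokinetic. Players whose states are far apart may therefore pass very close to each other.
\item For $\lambda=1/\eps$, the Euler--Lagrange equation of \eqref{cost} is
\[
\eps^2\xi_i''''-2\eps\xi_i'''+\xi_i''=-\frac1n\sum_{j\ne i}DK(\xi_i-\xi_j),
\]
with two conditions at each end of $[0,T]$. This is Newton's law for agents who look ahead over a time $\eps$. It is not an initial value problem.
\end{enumerate}

We prove two theorems. The first one holds for all $\eps$ and $\lambda$ and for bounded, compactly supported $m_0$: the limit points of open-loop Nash equilibria are mean field equilibria. The second one, which is the main result, concerns $\lambda=1/\eps$, small $\eps$ and $m_0\in C^1_c$. The mean field equilibrium $m^\eps$ is then unique, it is within $O(\eps)$ of $f$, and the empirical measure $\mu$ of {\it any} Nash equilibrium satisfies
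\begin{equation}\label{intro}
\sup_{t\le T}\dd_2(\mu(t),m^\eps(t))\le C\,\dd_2(\mu(0),m_0)\qquad\text{whenever}\quad \dd_2(\mu(0),m_0)\le\eps^{32}.
\end{equation}
Here $\dd_2$ is the quadratic Wasserstein distance and $C$ depends only on $m_0$ and $T$. This is the kind of estimate which Dobrushin \cite{Do} proved for Lipschitz forces. In \eqref{intro} the force is the Coulomb one, and the initial configuration may contain clusters of arbitrarily large energy.

In \cite{AMMT}, the density is bounded by means of an upper bound on $\Delta_vu$, which is obtained by translating the trajectories. Our starting point is that the Coulomb cost retains an upper bound on its Laplacian. We let a player deviate in a random direction; this is the averaging device by which Marchal \cite{Ma} excluded collisions for action minimizers in celestial mechanics. Here it gives a quantitative bound. For $\lambda=1/\eps$, after an initial layer, the proportion of opponents within distance $r$ of any given player is at most $Cr^3/\eps^2$ on average over a time $\eps$, {\it for every $r>0$}. Thus optimality provides the cutoff which is missing from the model. The rest of the force is estimated by smearing each player at a scale proportional to its own distance from the mean field flow, and the resulting negative powers of $\eps$ are removed by velocity averaging \cite{DL}. This part borrows Loeper's $L^2$ estimate of the field \cite{Lo}, the averages over short time intervals of Hauray and Jabin \cite{HJ}, and the individual smearing radii used by Serfaty \cite{Se}.

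The convergence of Nash equilibria to first order MFGs was proved by Fischer and Silva \cite{FS} for continuous costs and control on the velocity. Carmona, Cerenzia and Palmer \cite{CCP} studied explicitly solvable stochastic games with singular costs. The work closest to our limit $\eps\to0$ is that of Bardi and Cardaliaguet \cite{BC}. They obtain the kinetic Cucker--Smale equation, with a smooth kernel, from variational solutions of MFGs of acceleration with a large discount $\lambda$ and a control cost of order $1/\lambda$. Our control cost is of order $1/\lambda^2$. This is the scaling proposed by De Giorgi \cite{DG} for wave equations, see \cite{St,ST}, and used in \cite{LS} for finite dimensional mechanics. We are not aware of an earlier derivation of \eqref{VP} from a game.

For Newton's equations, the mean field limit is known for forces weaker than $1/|x|$ \cite{HJ}, for the Coulomb force with a cutoff \cite{LP}, and for monokinetic data \cite{Se}. For random initial data and without cutoff, the Coulomb case is treated in the recent preprints \cite{DJ}, in dimension two, and \cite{MFL}, in dimension three. Our results do not cover Newton's equations. They rely on the optimality of the paths, and in return they need no randomness.

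The plan is the following. Section \ref{sec:main} contains the definitions and the statements. Section \ref{sec:OC} deals with a single player. In Section \ref{sec:MF} we construct $m^\eps$ and compare its force field with that of an arbitrary equilibrium. The main results are proved in Section \ref{sec:proofs}, and two auxiliary inequalities are proved in the Appendix.

\section{Assumptions and main results}\label{sec:main}
We fix $T>0$ and set $\Gamma=C^1([0,T];\R^3)$. For a probability measure $Q$ on $\Gamma$, we denote by $\mu(t)$ the law of $z(t)=(\xi(t),\xi'(t))$ and by $\rho(t)$ the law of $\xi(t)$. Balls $B(x,r)$ are closed. We set $K(0)=+\infty$ and
\[
k(x)=-DK(x)=\frac{x}{4\pi|x|^3}\quad(x\ne0),\qquad k(0)=0 .
\]
Given a narrowly continuous family $\nu=(\nu(s))_{s\in[0,T]}$ of nonnegative measures on $\R^3$ of mass at most one, let
\[
J_t[\nu](\xi)=\int_t^Te^{-\lambda s}\Big(\frac{\eps^2}2|\xi''(s)|^2+K*\nu(s)(\xi(s))\Big)ds .
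\]
We say that $\xi\in H^2(t,T;\R^3)$ is {\it optimal against $\nu$ on $[t,T]$} if $J_t[\nu](\xi)$ is finite and is minimal among the paths with the same position and velocity at time $t$.

\begin{definition}\label{def}
A probability measure $Q$ on $\Gamma$ is
\begin{itemize}
\item[1)] a Nash equilibrium with $n$ players if $Q=\frac1n\sum_i\delta_{\xi_i}$ and each $\xi_i$ is optimal on $[0,T]$ against $\nu_i(s)=\frac1n\sum_{j\ne i}\delta_{\xi_j(s)}$;
\item[2)] a mean field equilibrium if $Q$-almost every path is optimal on $[0,T]$ against $\rho$.
\end{itemize}
The word equilibrium alone refers to either case.
\end{definition}
Nash equilibria exist whenever the initial positions are distinct, see Lemma \ref{lem:nash}.

\paragraph{Assumptions (H)}
\begin{itemize}
\item[(H1)] $m_0$ is a bounded and compactly supported probability density on $\R^6$.
\item[(H2)] $m_0$ is of class $C^1$, and $\lambda=1/\eps$.
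\end{itemize}
Under (H1) and (H2), problem \eqref{VP} has a unique solution $f\in C^1([0,T]\times\R^6)$ with compact support \cite{Pf}.

\begin{theorem}\label{thm:1}
Assume {\rm(H1)} and fix $\eps>0$, $\lambda\ge0$. Let $Q^n$ be Nash equilibria with $n$ players such that $\mu^n(0)\to m_0$ narrowly. Then:
\begin{enumerate}
\item The sequence $(Q^n)$ is tight and all its limit points are mean field equilibria starting from $m_0$.
\item All the mean field equilibria starting from $m_0$ have the same distribution of positions $\rho$, and $\rho^n(t)\to\rho(t)$ narrowly for every $t\in[0,T]$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:2}
Assume {\rm(H1)} and {\rm(H2)}. There exist $\eps_0,C>0$, depending only on $m_0$ and $T$, such that for $\eps\le\eps_0$:
\begin{enumerate}
\item There is a unique mean field equilibrium starting from $m_0$. Its distribution of states $m^\eps(t)$ is the image of $m_0$ by a bi-Lipschitz flow $\Phi^\eps_t$, and
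\begin{equation}\label{rate}
\sup_{t\le T}\big(\|m^\eps(t)-f(t)\|_\infty+\dd_2(m^\eps(t),f(t))\big)\le C\eps .
\end{equation}
\item Let $Q$ be a Nash equilibrium with any number of players, or a mean field equilibrium, and let $\delta=\dd_2(\mu(0),m_0)$. If $\delta\le\eps^{32}$, then
\begin{equation}\label{dob}
\sup_{t\le T}\dd_2(\mu(t),m^\eps(t))+\Big(\int_\Gamma\sup_{t\le T}|z(t)-\Phi^\eps_t(z(0))|^2\,dQ\Big)^{1/2}\le C\delta .
\end{equation}
For arbitrary $\delta<\infty$, \eqref{dob} holds with $Ce^{T/\eps}$ in place of $C$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Assume {\rm(H1)}, {\rm(H2)} and $\eps\le\eps_0$. If $\dd_2(\mu^n(0),m_0)\le\eps^{32}$, then every Nash equilibrium starting from $\mu^n(0)$ satisfies
\[
\sup_{t\le T}\dd_2(\mu^n(t),f(t))\le C\eps .
\]
For independent initial states with law $m_0$, the condition on $\mu^n(0)$ holds with probability at least $1-C(n\eps^{192})^{-1/3}$.
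\end{corollary}

We do not claim that the exponent $32$ is optimal. However, for general initial configurations, a polynomial lower bound on $\eps$ cannot be avoided:

\begin{proposition}\label{prop:neg}
Assume {\rm(H1)} and {\rm(H2)}, with $\eps=\eps_n$ and $n\eps_n\to0$ along the even integers. There are initial configurations with distinct positions and $\dd_2(\mu^n(0),m_0)\le Cn^{-1/6}$ for which every choice of Nash equilibria satisfies $\sup_{t\le T}\dd_2(\mu^n(t),f(t))\to+\infty$.
\end{proposition}

\section{The optimal control problem}\label{sec:OC}
In this section $\nu$ is fixed. We call $\xi\in\Gamma$ a {\it best reply} to $\nu$ if it is optimal against $\nu$ on $[t,T]$ for every $t\in(0,T)$. By concatenation, a path which is optimal on $[0,T]$ is a best reply.

For $r\ge0$, let
\[
K_r(x)=\frac1{4\pi\max(|x|,r)}\le K(x),\qquad k_r(x)=\frac{x}{4\pi\max(|x|,r)^3},\qquad k_r(0)=0,
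\]
so that $|k_r|\le|k|$. Let $de$ be the uniform probability measure on the unit sphere. Newton's theorem and the divergence theorem give, for $r>0$,
\begin{equation}\label{newton}
\int K(x+re)\,de=K_r(x),\qquad \int K(x+re)\,e\,de=-\frac r3k_r(x).
\end{equation}
Hence, for any path $\xi$ and any scalar function $\theta\ge0$ in $H^2(t,T)$,
\begin{equation}\label{avg}
\int J_t[\nu](\xi+\theta e)\,de=\int_t^Te^{-\lambda s}\Big(\frac{\eps^2}2\big(|\xi''|^2+|\theta''|^2\big)+K_{\theta(s)}*\nu(s)(\xi(s))\Big)ds .
\end{equation}

\begin{lemma}[Non-concentration along a best reply]\label{lem:morrey}
Let $\xi$ be a best reply to $\nu$, let $t>0$ and let $I\subset[t,t+\eps]\cap[0,T]$ be an interval. Set $M(t)=512\pi e^{2\lambda\eps}\eps^2\min(t,\eps)^{-3}$. For every $r>0$,
\begin{gather}
\int_I\nu(s)\big(B(\xi(s),r)\big)\,ds\le M(t)\,r^3,\label{morrey}\\
\int_I\int_{B(\xi(s),r)}|k(\xi(s)-y)|\,\nu(s)(dy)\,ds\le M(t)\,r .\label{near}
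\end{gather}
\end{lemma}
\begin{proof}
Let $\tau=\frac12\min(t,\eps)$. Take $\theta$ vanishing on $[0,t-\tau]$ with $\theta''=4r\tau^{-2}\one_{[t-\tau,t]}$, so that $\theta\ge2r$ on $[t,T]$. Since $\xi$ is optimal on $[t-\tau,T]$, formula \eqref{avg} gives
\[
\int_{t-\tau}^Te^{-\lambda s}(K-K_{\theta(s)})*\nu(s)(\xi(s))\,ds\le 8e^{-\lambda(t-\tau)}\eps^2r^2\tau^{-3}.
\]
The kernel $K-K_{\theta(s)}$ is nonnegative, and for $s\ge t$ it is at least $1/(8\pi r)$ on $B(0,r)$. This proves \eqref{morrey}. Summing \eqref{morrey} over the shells $2^{-l-1}r<|\xi(s)-y|\le2^{-l}r$, $l\ge0$, we get \eqref{near}.
\end{proof}

\begin{proposition}[Necessary conditions for optimality]\label{prop:EL}
Let $\xi$ be a best reply to $\nu$ and $q(s)=\eps^{-2}se^{-\lambda s}$. For almost every $t\in(0,T)$,
\begin{equation}\label{EL}
\xi''(t)=\int_t^Tq(s-t)\,k*\nu(s)(\xi(s))\,ds ,
\end{equation}
and the integral converges absolutely. Moreover, with $C$ depending only on $\eps,\lambda,T$,
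\begin{equation}\label{acc}
|\xi''(t)|\le Ct^{-2/3}.
\end{equation}
\end{proposition}
\begin{proof}
For $I$ as in Lemma \ref{lem:morrey}, estimate \eqref{near} yields
\begin{equation}\label{force}
\int_I|k|*\nu(s)(\xi(s))\,ds\le\inf_{r>0}\big(M(t)r+|I|r^{-2}\big)\le2M(t)^{2/3}|I|^{1/3}.
\end{equation}
Thus $|k|*\nu(s)(\xi(s))$ is integrable on $[t_0,T]$ for every $t_0>0$. Let $g\ge0$ be a function in $L^2(0,T)$ which vanishes on $[0,t_0]$, and let $\theta(s)=\int_0^s(s-t)g(t)dt$. For $h>0$, the function $\Psi(e)=J_{t_0}[\nu](\xi+h\theta e)-J_{t_0}[\nu](\xi)$ is nonnegative, and its mean is $O(h^2)$ by \eqref{avg}. Therefore $\int\Psi(e)\,e\,de=O(h^2)$. On the other hand, by \eqref{newton},
\[
\int\Psi(e)\,e\,de=\frac h3\int_{t_0}^Te^{-\lambda s}\Big(\eps^2g\,\xi''-\theta\;k_{h\theta(s)}*\nu(s)(\xi(s))\Big)ds .
\]
We divide by $h$ and let $h\to0$ by dominated convergence. Since $g$ and $t_0$ are arbitrary, Fubini's theorem gives \eqref{EL}.

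For small $t$ and $I=[t,2t]$, the right hand side of \eqref{force} is $Ct^{-5/3}$. Since $q(s-t)\le\eps^{-2}s$, a dyadic summation gives \eqref{acc}.
\end{proof}

\begin{lemma}\label{lem:nash}
If the initial states $(x_i,v_i)$ have distinct positions, there exists a Nash equilibrium.
\end{lemma}
\begin{proof}
On the $n$-tuples of paths with these initial states, consider
\[
\int_0^Te^{-\lambda s}\Big(\frac{\eps^2}2\sum_i|\xi_i''|^2+\frac1n\sum_{i<j}K(\xi_i-\xi_j)\Big)ds .
\]
This functional is finite somewhere, because the paths $x_i+sv_i+s^2b_i$ never meet for almost every $(b_i)$. It is coercive and weakly lower semi-continuous in $H^2$, so it has a minimizer. As a function of $\xi_i$ alone it differs from \eqref{cost} by a constant, hence the minimizer is a Nash equilibrium.
\end{proof}

We shall also need the optimal feedback for a regular field.

\begin{lemma}[Optimal synthesis]\label{lem:synth}
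Let $\lambda=1/\eps$. Assume that $\nu$ has a bounded density, that $E=k*\nu$ and $D_xE$ are continuous and bounded by $L$, and that $D_xE(s,\cdot)$ has $C^{1/2}$ seminorm at most $H$. If $\eps\le1$ and $60L\eps^2\le1$, there is exactly one optimal path $\xi$ on $[t,T]$ starting from $z=(x,v)$. It solves $\xi''=a(s,\xi,\xi')$, where $a$ is continuous, is $C^1$ in $z$, and satisfies
\[
|a|\le L,\qquad|D_xa|\le C,\qquad|D_va|\le C\eps,\qquad[D_va(t,\cdot)]_{C^{1/2}}\le CH\eps ,
\]
with $C$ depending only on $L$.
\end{lemma}
\begin{proof}
On $C([t,T])$ we use the norms $\|g\|_\beta=\sup_se^{-\beta(s-t)/\eps}|g(s)|$, with $\beta\in\{\frac14,\frac12\}$. The operators
\[
\mathcal Qg(s)=\int_s^Tq(r-s)g(r)\,dr,\qquad\mathcal Ig(s)=\int_t^s(s-r)g(r)\,dr
\]
have norms at most $(1-\beta)^{-2}$ and $\eps^2\beta^{-2}$, so that $L\|\mathcal{IQ}\|\le\frac12$. An optimal path exists by the direct method, and by \eqref{EL} it solves
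\begin{equation}\label{fix}
\xi(s)=x+(s-t)v+\mathcal{IQ}[E(\cdot,\xi)](s).
\end{equation}
By the contraction principle, this equation has a unique solution, which is $C^1$ in $z$. Set $a(t,z)=\xi''(t)=\mathcal Q[E(\cdot,\xi)](t)$. The restriction of $\xi$ to $[s,T]$ is optimal, hence $\xi''(s)=a(s,\xi(s),\xi'(s))$. Since $\int_0^\infty q=1$, we have $|a|\le L$.

Differentiating \eqref{fix}, we get $\|D_x\xi\|_{1/4}\le2$, while $P=D_v\xi$ solves
\begin{equation}\label{P}
P=(s-t)\,{\rm Id}+\mathcal{IQ}[D_xE(\cdot,\xi)P],\qquad\text{so that}\quad\|P\|_{1/4}\le C\eps .
\end{equation}
This gives the bounds on $D_xa$ and on $D_va=\mathcal Q[D_xE(\cdot,\xi)P](t)$. For two initial states $z_1,z_2$,
\[
\|(D_xE(\cdot,\xi_1)-D_xE(\cdot,\xi_2))P_2\|_{1/2}\le CH\eps|z_1-z_2|^{1/2}.
\]
By \eqref{P}, $\|P_1-P_2\|_{1/2}$ satisfies the same bound, and the H\"older estimate follows. Finally, $a$ is Lipschitz in $z$, and by \eqref{EL} it is uniformly Lipschitz in time along the optimal paths. Hence it is continuous.
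\end{proof}

\section{The mean field equilibrium}\label{sec:MF}
Throughout this section (H1) and (H2) hold, $\eps$ is small, and $C$ denotes constants which depend only on $m_0$ and $T$. Set $L=1+\|E^0\|_\infty+\|D_xE^0\|_\infty$. Choose $R$ such that every path which starts in the support of $m_0$ with $|\xi''|\le L$ satisfies $|\xi|,|\xi'|\le R$ on $[0,T]$. In particular $f(t)$ is supported in $B(0,R)^2$.

\subsection{Existence of a regular solution}
\begin{proposition}\label{prop:ex}
For small $\eps$ there is a mean field equilibrium starting from $m_0$ which satisfies \eqref{rate}. Its paths are those of a flow $\Phi^\eps_t$, bi-Lipschitz uniformly in $\eps$ and $t$, and their accelerations are bounded by $L$. The density $m^\eps$ is bounded by $C$ and supported in $B(0,R)^2$, and its field $\bar E=k*\int m^\eps dv$ is $L$-Lipschitz in $x$.
\end{proposition}
\begin{proof}
For constants $A,B,\Lambda$ to be chosen, let $\mathcal C$ be the set of the continuous functions $\rho$ on $[0,T]\times\R^3$ such that each $\rho(t)$ is a probability density supported in $B(0,R)$ and
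\[
\|\rho(t)\|_{C^{1/2}}\le B,\qquad\|\rho(t)-\rho^0(t)\|_\infty\le\eps Ae^{\Lambda t}.
\]
This set is convex and closed for the uniform norm, and it contains $\rho^0$ if $B$ is large.

For $g$ supported in $B(0,R)$ and $0<\beta<1$, we have $\|k*g\|_\infty\le C\|g\|_\infty$ and the Schauder estimate $\|k*g\|_{C^{1,\beta}}\le C_\beta\|g\|_{C^\beta}$. By interpolation, $\|\rho(t)-\rho^0(t)\|_{C^{1/4}}\to0$ as $\eps\to0$, uniformly on $\mathcal C$. Hence, for small $\eps$, Lemma \ref{lem:synth} applies to $E=k*\rho$, with the above $L$ and with $H=CB$. Let $\Phi_t$ be the flow of $(v,a)$. It is bi-Lipschitz with constant $C$, and the image $m(t)$ of $m_0$ is given by
\begin{equation}\label{liouville}
m(t,\Phi_tz)=m_0(z)\exp\Big(-\int_0^t\diver_va(s,\Phi_sz)\,ds\Big).
\end{equation}
We set $\mathcal T\rho=\int m\,dv$. By \eqref{liouville} and Lemma \ref{lem:synth}, $m(t)$ is supported in $B(0,R)^2$, and the $C^{1/2}$ norm of $\mathcal T\rho$ in $(t,x)$ is at most $C_1(1+B\eps)$. We fix $B\ge2C_1$ and require $B\eps\le1$.

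Next, $E^0$ is Lipschitz in $(t,x)$, $\int_0^\infty q=1$ and $\int_0^\infty sq(s)ds=2\eps$. If $\Lambda\eps\le\frac12$ and $|v|\le R$, then \eqref{EL} gives
\begin{equation}\label{aE}
|a(t,x,v)-E^0(t,x)|\le C\eps(1+Ae^{\Lambda t})+L\int_{T-t}^\infty q(s)\,ds ,
\end{equation}
and the integral of the last term over $[0,T]$ is at most $2L\eps$. By \eqref{VP}, the derivative of $f(t,\Phi_tz)$ is $(a-E^0)\cdot D_vf$. Comparing with \eqref{liouville}, we obtain
\begin{equation}\label{mf}
\|m(t)-f(t)\|_\infty+\|\mathcal T\rho(t)-\rho^0(t)\|_\infty\le C_2\,\eps\,(1+Ae^{\Lambda t}/\Lambda).
\end{equation}
The constants $C_1,C_2$ depend only on $m_0$ and $T$. With $A=\Lambda=2C_2$, $\mathcal T$ maps $\mathcal C$ into a compact subset of itself.

If $\rho_l\to\rho$ in $\mathcal C$, the fields converge uniformly, and so do the solutions of \eqref{fix}. Thus $\mathcal T\rho_l(t)\to\mathcal T\rho(t)$ narrowly, and by compactness the convergence is uniform. Schauder's theorem provides a fixed point, and the law of the corresponding optimal paths is a mean field equilibrium. The first bound in \eqref{rate} is \eqref{mf}. The second one follows from \eqref{aE} and Gronwall's lemma, by comparing $\Phi_t$ with the characteristic flow of \eqref{VP}.
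\end{proof}

\subsection{Stability of the force}\label{sec:force}
Let $Q$ be an equilibrium with $\delta=\dd_2(\mu(0),m_0)<\infty$. By gluing, we find a probability space with a random path $X$ of law $Q$ and a random path $\bar X$ distributed according to the equilibrium of Proposition \ref{prop:ex}, such that
\[
W=X-\bar X\qquad\text{satisfies}\qquad\EE\big(|W(0)|^2+|W'(0)|^2\big)=\delta^2 .
\]
A star denotes an independent copy, and $\EE^*$, $\PP^*$ act on this copy only. Since $k(0)=0$, in both cases of Definition \ref{def} the force on $X$ in \eqref{EL} is $\EE^*k(X(s)-X^*(s))$. Likewise, the inner integral in \eqref{near} equals $\EE^*[|k(X-X^*)|\one_{|X-X^*|\le r}]$.

We divide $[0,T]$ into $N=\lceil T/\eps\rceil$ intervals $I_j=[t_j,t_{j+1}]$, $0\le j<N$, of equal length, which lies in $[\eps/2,\eps]$. Set
\[
\mathcal R(s)=\big|\EE^*k(X(s)-X^*(s))-\bar E(s,\bar X(s))\big|,\qquad F_j=\int_{I_j}\min\Big(1,\frac{s^2}{\eps^2}\Big)\mathcal R(s)\,ds .
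\]
We have $q(s)\le\eps^{-1}e^{-s/(2\eps)}$ and $\int_0^sq\le s^2/\eps^2$. Therefore \eqref{EL}, applied to $X$ and to $\bar X$, gives
\begin{equation}\label{W}
\int_{I_i}|W''|\,dt\le C\sum_{j\ge i}e^{-(j-i)/4}F_j .
\end{equation}

We now estimate $F_j$ for a fixed $j$. Let $D$ be a random variable such that, for some constant $r_0\in(0,1]$,
\begin{equation}\label{D}
D\ge r_0,\qquad d:=(\EE D^2)^{1/2}<\infty,\qquad|W|\le D\quad\text{on }I_j .
\end{equation}
No estimate will depend on $r_0$. Fix a smooth radial probability density $\chi$ supported in $B(0,1)$, and let $\chi_r=r^{-3}\chi(\cdot/r)$. For $\kappa\in(0,1]$ and $\sigma\in[0,1]$, define
\[
h=\kappa D,\qquad Y_\sigma=\bar X+\sigma W,\qquad A_\sigma(s,y)=\EE\big[D\,\chi_h(y-Y_\sigma(s))\big].
\]
We shall repeatedly use the following observation: the expectation $\EE\EE^*$ of a nonnegative quantity which is symmetric in the two copies is at most twice its expectation on $\{D^*\le D\}$.

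\begin{lemma}\label{lem:A}
Assume \eqref{D}.
\begin{itemize}
\item[i)] If $\kappa=1$, then $\|A_\sigma(s)\|_2^2\le Cd^2$ for $s\in I_j$.
\item[ii)] If $|W'|\le D$ on $I_j$ and $\kappa=\vartheta\eps^2$ with $\vartheta\in(0,1]$, then
\[
\int_{I_j}\|A_\sigma(s)\|_2^2\,ds\le C_\vartheta\,\eps\,(d^2+\eps^{-30}d^3).
\]
\end{itemize}
\end{lemma}
\begin{proof}
We drop the index $\sigma$. Note that
\begin{equation}\label{impl}
D^*\le D\quad\text{and}\quad|Y-Y^*|\le2D\qquad\text{imply}\qquad|\bar X-\bar X^*|\le4D .
\end{equation}

{\sl(i)}: we expand the square and use \eqref{impl}. Since $\bar X(s)$ has a bounded density,
\[
\|A(s)\|_2^2\le C\,\EE\big[D^2D^{-3}\,\PP^*(|\bar X-\bar X^*|\le4D)\big]\le Cd^2 .
\]

{\sl(ii)}: let $\ell=d^{2/5}$. We first bound $A*\chi_\ell$. For $r\ge\ell$ and $y\in\R^3$,
\[
\PP(|Y-y|\le r)\le\PP(|\bar X-y|\le2r)+\PP(D>r)\le Cr^3+d^2r^{-2}\le Cr^3 .
\]
The function $\chi_\ell*\chi_h$ is supported in $B(0,\ell+h)$ and bounded by $C(\ell+h)^{-3}$. Hence
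\begin{equation}\label{low}
\|A(s)*\chi_\ell\|_2^2\le C\,\EE\big[D^2(\ell+h)^{-3}\,\PP^*\big(|Y-Y^*|\le2(\ell+h)\big)\big]\le Cd^2 .
\end{equation}

For the high frequencies, we write $A=\int G\,dv$, where, with $\bar V=\bar X'$,
\[
G(s,y,v)=\EE\big[D\,\chi_h(y-Y)\,\chi_{r_0}(v-\bar V)\big].
\]
On $I_j$ we have $\partial_sG+v\cdot\nabla_yG=S_0+\diver_vS_1$, with
\[
S_0=\EE\big[D\,(v-Y')\cdot\nabla\chi_h(y-Y)\,\chi_{r_0}(v-\bar V)\big],\qquad S_1=-\EE\big[D\,\bar X''\chi_h(y-Y)\,\chi_{r_0}(v-\bar V)\big].
\]
These functions vanish for $|v|>R+1$. In the integrands, $|v-Y'|\le r_0+|W'|\le2D$ and $|\bar X''|\le L$. Therefore
\[
|G|+|S_1|+\kappa|S_0|\le C\,\EE\big[D\,h^{-3}r_0^{-3}\one_{|y-Y|\le h}\one_{|v-\bar V|\le r_0}\big].
\]
By \eqref{impl} and the bound on $m^\eps$, the squared $L^2(\R^6)$ norm of the right hand side is at most
\[
C\,\EE\big[D^2h^{-3}r_0^{-3}\,\PP^*\big(|\bar X-\bar X^*|\le4D,\ |\bar V-\bar V^*|\le2r_0\big)\big]\le C\kappa^{-3}d^2 .
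\]
We extend $G$ continuously to $s\in\R$ by solving $\partial_sG+v\cdot\nabla_yG=-G/\eps$ to the right of $I_j$, and the same equation with $+G/\eps$ to the left. Accordingly, $S_0=\mp G/\eps$ and $S_1=0$ outside $I_j$. Since $\kappa\le\eps$, the norms in $L^2(\R\times\R^6)$ satisfy
\[
\|G\|_2^2+\|S_1\|_2^2+\kappa^2\|S_0\|_2^2\le C\eps\kappa^{-3}d^2 .
\]
Lemma \ref{lem:avg} and \eqref{low} now give
\[
\int_{I_j}\|A(s)\|_2^2\,ds\le C\eps d^2\big(1+\kappa^{-3}d^{1/5}+\kappa^{-5}d^{3/5}\big).
\]
With $b=\eps^{-30}d$, the last factor is at most $C_\vartheta(1+b^{1/5}+b^{3/5})\le C_\vartheta(1+b)$.
\end{proof}

\begin{proposition}\label{prop:key}
Assume \eqref{D}. Then
\begin{equation}\label{rough}
\EE[DF_j]\le C\eps^{-1/3}d^2 .
\end{equation}
If in addition $|W'|\le D$ on $I_j$, then for every $\vartheta\in(0,1]$,
\begin{equation}\label{fine}
\EE[DF_j]\le C\vartheta^{1/4}\one_{j=0}\,d^2+C_\vartheta\,\eps\,(d^2+\eps^{-30}d^3).
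\end{equation}
\end{proposition}
\begin{proof}
Fix $s\in I_j$, which we omit from the notation, and introduce the field of the smeared players,
\[
\tilde E(y)=\EE^*\big[k*\chi_{h^*}(y-X^*)\big].
\]
By Newton's theorem, if $\psi$ is a smooth radial probability density supported in $B(0,r)$, then $k*\psi(x)=k(x)\int_{B(0,|x|)}\psi$. Consequently, at every point, including the origin,
\begin{equation}\label{smear}
|k-k*\psi|\le|k|\,\one_{B(0,r)} .
\end{equation}
We apply this to $\psi=\chi_h*\chi_{h^*}$. Since $\bar E$ is $L$-Lipschitz, we get
\[
\mathcal R\le\EE^*\big[|k(X-X^*)|\one_{|X-X^*|\le h+h^*}\big]+\chi_h*|\tilde E-\bar E|(X)+2LD .
\]
We multiply by $D$ and take the expectation. In the first term we bound $D$ by $\max(D,D^*)$ and use the symmetry. This gives
\begin{equation}\label{split}
\EE[D\mathcal R]\le2\,\EE[D\mathcal N]+\|A_1\|_2\|\tilde E-\bar E\|_2+2Ld^2,
\end{equation}
where $\mathcal N=\EE^*\big[|k(X-X^*)|\one_{|X-X^*|\le2h}\one_{D^*\le D}\big]$.

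\medskip
{\it The smeared field.} We have $\chi_h(\cdot-X)-\chi_h(\cdot-\bar X)=-\diver\int_0^1W\chi_h(\cdot-Y_\sigma)\,d\sigma$. Let $\Pi=k*\diver$ be the orthogonal projection of $L^2(\R^3;\R^3)$ onto the gradients. Then
\[
\tilde E-\bar E=-\Pi\int_0^1\EE\big[W\chi_h(\cdot-Y_\sigma)\big]d\sigma+\EE\big[(k*\chi_h-k)(\cdot-\bar X)\big].
\]
The first term has $L^2$ norm at most $\int_0^1\|A_\sigma\|_2\,d\sigma$. For the second one we use \eqref{smear} and the identity $|k|*|k|(x)=C/|x|$. Its squared norm is at most
\[
C\,\EE\EE^*\big[|\bar X-\bar X^*|^{-1}\one_{|\bar X-\bar X^*|\le2h}\big]\le C\,\EE h^2\le Cd^2 .
\]
By Lemma \ref{lem:A}, the integral over $I_j$ of the last two terms in \eqref{split} is at most $C\eps d^2$ if $\kappa=1$. It is at most $C_\vartheta\eps(d^2+\eps^{-30}d^3)$ if $\kappa=\vartheta\eps^2$ and $|W'|\le D$.

\medskip
{\it The close encounters.} Let $I\subset I_j$ be an interval with left endpoint $t>0$. By \eqref{near}, $\int_I\mathcal N\,ds\le2\kappa M(t)D$. On the other hand, by \eqref{impl}, the event which appears in $\mathcal N$ has $\PP^*$-probability at most $CD^3$. Hence $\int_I\mathcal N\,ds\le M(t)r+C|I|D^3r^{-2}$ for every $r>0$. Optimizing in $r$, we obtain
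\[
\int_I\mathcal N\,ds\le CD\min\big(\kappa M(t),\,M(t)^{2/3}|I|^{1/3}\big).
\]
If $j\ge1$, then $M(t_j)\le C/\eps$, and therefore
\[
\int_{I_j}\mathcal N\,ds\le CD\min(\kappa/\eps,\ \eps^{-1/3}).
\]
If $j=0$, we sum over the intervals $[t,2t]$ with $t=2^{-l}t_1$, $l\ge1$, for which $M(t)=C\eps^2t^{-3}$:
\[
\int_{I_0}\frac{s^2}{\eps^2}\,\mathcal N\,ds\le CD\sum_{t}\min\big(\kappa/t,\ \eps^{-2/3}t^{1/3}\big)\le CD\min\big((\kappa/\eps^2)^{1/4},\ \eps^{-1/3}\big).
\]
The choice $\kappa=1$ now gives \eqref{rough}, and the choice $\kappa=\vartheta\eps^2$ gives \eqref{fine}.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}
\begin{proof}[Proof of Theorem \ref{thm:1}]
In this proof, constants may depend on $\eps$ and $\lambda$.

{\it Step 1: limits of Nash equilibria consist of best replies.} By \eqref{acc} and the Ascoli--Arzel\`a theorem, $(Q^n)$ is tight. Let $Q$ be the limit of a subsequence and let $\xi$ belong to its support. There are paths $\xi^n$ in the support of $Q^n$ with $\xi^n\to\xi$ in $\Gamma$. By \eqref{acc}, they also converge weakly in $H^2(t,T)$ for every $t>0$. The measures $\nu^n(s)=\rho^n(s)-\frac1n\delta_{\xi^n(s)}$ converge narrowly to $\rho(s)$.

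Fix $t>0$ and $\zeta\in H^2(0,T;\R^3)$ vanishing on $[0,t]$. Let $\theta(s)=h(s-t/2)_+^2$ with $h>0$. We compare $\xi^n$ with $\xi^n+\zeta+\theta e$, using \eqref{avg} and, on $[t/2,t]$, the inequality $K_\theta\le K$:
\begin{multline*}
\int_t^Te^{-\lambda s}K*\nu^n(\xi^n)\,ds\le\frac{\eps^2}2\int_0^Te^{-\lambda s}\big(2(\xi^n)''\cdot\zeta''+|\zeta''|^2+|\theta''|^2\big)ds\\
+\int_t^Te^{-\lambda s}K_{\theta(s)}*\nu^n(\xi^n+\zeta)\,ds .
\end{multline*}
For $s\ge t$ the kernels $K_{\theta(s)}$ are uniformly bounded and Lipschitz, so the right hand side converges. The left hand side is lower semi-continuous, because $K=\sup_{r>0}K_r$. Hence the inequality holds for $\xi$ and $\rho$, and in particular $J_t[\rho](\xi)<\infty$. We then bound $K_\theta$ by $K$ and let $h\to0$. We find $J_t[\rho](\xi)\le J_t[\rho](\xi+\zeta)$, so $\xi$ is a best reply to $\rho$.

{\it Step 2: the initial time.} Let $Q$ be any probability measure on $\Gamma$ with $\mu(0)=m_0$, almost every path of which is a best reply to $\rho$. We claim that $Q$ is a mean field equilibrium, and that $J_0[\rho]\le C$ holds $Q$-almost everywhere.

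By \eqref{acc}, $|\xi(s)-\xi(0)-s\xi'(0)|\le Cs^{4/3}$. With (H1), this implies
\[
\rho(s)(B(y,r))\le C(r+s^{4/3})^3\qquad\text{for all }y\in\R^3,\ r>0 .
\]
Let $t$ be small and $s\in[t,2t]$. The mass within distance $t^{4/3}$ of any point $y$ is at most $Ct^4$. By a dyadic decomposition, the remaining mass contributes at most $C$ to $|k|*\rho(s)(y)$ and to $K*\rho(s)(y)$. Using \eqref{near} with $r=t^{8/3}$, and then $K(x)=|x||k(x)|$ for $x\ne0$, we get for every best reply
\[
\int_t^{2t}|k|*\rho(s)(\xi(s))\,ds\le Ct^{-1/3},\qquad\int_t^{2t}K*\rho(s)(\xi(s))\,ds\le Ct .
\]
Together with \eqref{EL} and \eqref{force}, these bounds give $|\xi''|\le C$ and $J_0[\rho](\xi)\le C$.

Now let $\zeta\in H^2(0,T;\R^3)$ with $\zeta(0)=\zeta'(0)=0$. Set $\zeta_t(s)=\varphi(s/t)\zeta(s)$, where $\varphi$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Since $\zeta(s)=o(s^{3/2})$ and $\zeta'(s)=o(s^{1/2})$, we have $\zeta_t\to\zeta$ in $H^2$ as $t\to0$. Let $\theta$ vanish on $[0,t/2]$, with $\theta''=\one_{[t/2,t]}$. For $s\in[t,2t]$ we have $\theta(s)\ge t^2/8$, hence $\|K_{\theta(s)}*\rho(s)\|_\infty\le C$. Comparing $\xi$ with $\xi+\zeta_t+\theta e$ on $[t/2,T]$ by means of \eqref{avg}, we obtain
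\[
J_{t/2}[\rho](\xi)\le J_0[\rho](\xi+\zeta)+o(1)\qquad\text{as }t\to0 .
\]
This proves the claim, and with it point 1.

{\it Step 3: uniqueness of $\rho$.} We use the monotonicity argument of \cite{LL}. Let $Q_1,Q_2$ be mean field equilibria starting from $m_0$, and couple them so that the initial states agree. Then $J_0[\rho_1](\xi_1)\le J_0[\rho_1](\xi_2)$ and $J_0[\rho_2](\xi_2)\le J_0[\rho_2](\xi_1)$, and the left hand sides are bounded by Step 2. Writing $\langle\alpha,\beta\rangle=\int K*\alpha\,d\beta$, we add and integrate:
\[
\int_0^Te^{-\lambda s}\big(\langle\rho_1,\rho_1\rangle+\langle\rho_2,\rho_2\rangle-2\langle\rho_1,\rho_2\rangle\big)ds\le0 .
\]
The form $\langle\cdot,\cdot\rangle$ is positive definite on differences of measures with finite energy \cite[Chapter I]{La}. Hence $\rho_1(s)=\rho_2(s)$ for almost every $s$, and by continuity for every $s$. The convergence of the whole sequence $\rho^n(t)$ then follows from point 1.
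\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Existence and \eqref{rate} are given by Proposition \ref{prop:ex}, and uniqueness is the case $\delta=0$ of point 2. To prove point 2, we use the notation of Section \ref{sec:force}. For $r_0\in(0,1]$ and $0\le i\le N$, set
\[
D_i=r_0+|W(0)|+|W'(0)|+\int_0^{t_i}\big(|W'|+|W''|\big)dt,\qquad y_i=\EE D_i^2 .
\]
By \eqref{acc}, the numbers $y_i$ are finite. Moreover $y_0\le(r_0+\sqrt2\,\delta)^2$, and $|W|+|W'|\le D_{j+1}$ on $I_j$. Since $\Phi^\eps_t$ is uniformly Lipschitz, the left hand side of \eqref{dob} is at most $Cy_N^{1/2}$.

{\it Step 1: the error cannot grow abruptly.} Fix $i$, and for $j\ge i$ let
\[
\tilde D_j=D_i+\int_{t_i}^{t_j}\big(|W'|+\eps^{1/2}|W''|\big)dt,\qquad\tilde y_j=\EE\tilde D_j^2 .
\]
Then $D_j\le\eps^{-1/2}\tilde D_j$, and on $I_j$ we have $|W|\le\tilde D_{j+1}$ and $|W'|\le\eps^{-1/2}\tilde D_{j+1}$. The sequence $\tilde D_j$ is nondecreasing. By \eqref{W} and \eqref{rough}, for $i\le l<N$,
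\begin{align*}
\tilde y_{l+1}-\tilde y_l&\le2\,\EE\big[\tilde D_{l+1}(\tilde D_{l+1}-\tilde D_l)\big]\\
&\le2\eps^{1/2}\tilde y_{l+1}+C\eps^{1/2}\sum_{j\ge l}e^{-(j-l)/4}\,\EE[\tilde D_{j+1}F_j]\ \le\ C\eps^{1/6}\sum_{j\ge l}e^{-(j-l)/4}\,\tilde y_{j+1}.
\end{align*}
For small $\eps$, Lemma \ref{lem:gron} with $\gamma=1/16$ and $b_j=0$ yields
\begin{equation}\label{doubling}
y_j\le C\eps^{-1}e^{(j-i)/16}\,y_i\qquad\text{for all }0\le i\le j\le N .
\end{equation}
Taking $i=0$, $j=N\le2T/\eps$ and letting $r_0\to0$, we obtain \eqref{dob} with the constant $Ce^{T/\eps}$, for every $\delta$.

{\it Step 2: the uniform estimate.} The same computation for $D_j$, with \eqref{fine} in place of \eqref{rough}, gives
\begin{equation}\label{rec}
y_{l+1}-y_l\le C\vartheta^{1/4}\one_{l=0}\,y_1+C_\vartheta\,\eps\sum_{j\ge l}e^{-(j-l)/4}\big(y_{j+1}+\eps^{-30}y_{j+1}^{3/2}\big).
\end{equation}
Let $c_*$ be the constant of Lemma \ref{lem:gron}. We fix $\vartheta$ such that $C\vartheta^{1/4}\le c_*/2$, and then take $\eps$ so small that $C_\vartheta\eps\le c_*/2$. Since $\frac32\cdot\frac1{16}<\frac18$, estimate \eqref{doubling} gives, for every $i$,
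\[
\sum_{j\ge i}e^{-(j-i)/8}\,\eps^{-30}y_j^{3/2}\le C\eps^{-63/2}y_i^{3/2}.
\]
Lemma \ref{lem:gron} with $\gamma=1/8$ then shows that
\[
\sum_{j\ge i}e^{-(j-i)/8}\,y_j\le C\big(y_i+\eps^{-63/2}y_i^{3/2}\big).
\]
We insert these two bounds in \eqref{rec}. The resulting inequality no longer involves the future:
\[
y_{i+1}-y_i\le\tfrac12\one_{i=0}\,y_1+C\eps\,y_i\big(1+(\eps^{-63}y_i)^{1/2}\big).
\]
Since $N\eps\le2T$, there is a constant $C_3$ such that $y_{i+1}\le C_3y_0$ whenever $y_0,\dots,y_i\le\eps^{63}$. If $\delta\le\eps^{32}$ and $r_0$ is small, then $y_0\le3\eps^{64}$. Provided that $3C_3\eps\le1$, we obtain $y_N\le C_3y_0$ by induction. Letting $r_0\to0$ proves \eqref{dob}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The estimate follows from \eqref{rate} and \eqref{dob}. For independent samples of a compactly supported law on $\R^6$, \cite[Theorem 1]{FG} gives
\begin{equation}\label{FG}
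\EE\,\dd_2(\mu^n(0),m_0)^2\le Cn^{-1/3},
\end{equation}
and we conclude by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:neg}]
We may assume $2\eps\le T$. Define $r$ by $M(\eps)r^3=\eps/(2n)$, so that $r=c(\eps^2/n)^{1/3}$ with an absolute constant $c$. By \eqref{FG}, there are $n/2$ states with distinct positions whose empirical measure is within $Cn^{-1/6}$ of $m_0$. We replace each of them by a pair of very close states, in such a way that all positions are distinct and the two positions in a pair are within $r/2$ of each other.

Consider any Nash equilibrium and any pair $i,j$. By \eqref{morrey}, the set of times in $[\eps,2\eps]$ at which $|\xi_i-\xi_j|\le r$ has measure at most $\eps/2$. The distance between the two players thus exceeds $r$ at some time before $2\eps$, so that $\int_0^{2\eps}(|\xi_i'|+|\xi_j'|)\,ds\ge r/2$. Summing over the pairs, we get
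\[
\sup_{t\le2\eps}\int|v|\,d\mu^n(t)\ge\frac r{8\eps}=\frac c8\,(n\eps)^{-1/3}\to+\infty .
\]
The velocities in the support of $f$ are bounded, and the conclusion follows.
\end{proof}

\section{Appendix}
The first lemma is a form of the averaging lemma of DiPerna and Lions \cite{DL}. We include the proof because we need to keep the two source terms separate.

\begin{lemma}\label{lem:avg}
Let $G,S_0,S_1\in L^2(\R\times\R^6)$ vanish for $|v|>R+1$ and satisfy $\partial_sG+v\cdot\nabla_yG=S_0+\diver_vS_1$. Let $A=\int G\,dv$. For every interval $I$ and every $\ell>0$,
\[
\int_I\|A(s)\|_2^2\,ds\le4\int_I\|A(s)*\chi_\ell\|_2^2\,ds+C_R\Big(\ell^{1/2}\big(\|G\|_2^2+\|S_1\|_2^2\big)+\ell^{3/2}\|S_0\|_2^2\Big).
\]
\end{lemma}
\begin{proof}
Take the Fourier transform in $(s,y)$, with dual variables $(\omega,p)$. For $p\ne0$, let $\psi(v)=\big(|p|^{1/2}+i(\omega+v\cdot p)\big)^{-1}$. The equation gives
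\[
\hat A=\int\Big(\big(|p|^{1/2}\hat G+\hat S_0\big)\psi-\hat S_1\cdot\nabla_v\psi\Big)dv .
\]
Integrating first in the direction of $p$, we find $\int_{|v|\le R+1}|\psi|^2dv\le C_R|p|^{-3/2}$. Moreover $|\nabla_v\psi|\le|p|^{1/2}|\psi|$. Therefore
\[
|\hat A|^2\le C_R\int\Big(|p|^{-1/2}\big(|\hat G|^2+|\hat S_1|^2\big)+|p|^{-3/2}|\hat S_0|^2\Big)dv .
\]
By Plancherel's theorem, this bounds the contribution of the frequencies $|p|\ge1/\ell$. For $|p|\le1/\ell$ we have $\int\cos(p\cdot y)\chi_\ell(y)\,dy\ge\cos1>\frac12$. Hence, at each time $s$, these frequencies contribute at most $4\|A(s)*\chi_\ell\|_2^2$.
\end{proof}

The second lemma replaces Gronwall's inequality when the increments depend on the future.

\begin{lemma}\label{lem:gron}
There are absolute constants $c_*\in(0,1]$ and $C$ with the following property. Let $0\le y_i\le\dots\le y_N<\infty$ and $b_j\ge0$ satisfy
\[
y_{l+1}-y_l\le\sum_{j=l}^{N-1}e^{-(j-l)/4}\,(c_*y_{j+1}+b_{j+1})\qquad\text{for }i\le l<N .
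\]
Then, for $\gamma\in\{\frac1{16},\frac18\}$,
\[
S:=\sum_{j=i}^Ne^{-\gamma(j-i)}y_j\le C(y_i+S_b),\qquad\text{where }S_b=\sum_{j=i+1}^Ne^{-\gamma(j-i)}b_j .
\]
\end{lemma}
\begin{proof}
Writing $y_j$ as $y_i$ plus a sum of increments, we get
\[
S\le C_1y_i+C_1\sum_{l=i}^{N-1}e^{-\gamma(l-i)}(y_{l+1}-y_l).
\]
Since $\gamma\le\frac18$, we have $\sum_{l=i}^je^{-\gamma(l-i)}e^{-(j-l)/4}\le C_2e^{-\gamma(j+1-i)}$. Hence $S\le C_1y_i+C_1C_2(c_*S+S_b)$, and it suffices to take $c_*\le1/(2C_1C_2)$.
\end{proof}

\end{document}
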